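# Optimal Convergence Rates for Expected Futures in Grammar-Aligned Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

To decode left to right from a language model conditioned on a grammar, one needs the *expected future grammaticality* (EFG) of each prefix: the probability that the model completes it to a sentence. Park et al. proved that the EFG estimates of their ASAp algorithm converge almost surely, but gave no rate. We determine the best possible rate. We propose *expansion with thinned rollouts* (ExTRo), which uses $O(K)$ model queries to estimate the EFG of all prefixes at once, with an explicit error $\Delta_K$ that depends on the model and grammar. A matching lower bound holds for every assignment of probabilities to grammatical prefixes, even against algorithms that know this assignment. The bounds differ only by absolute constants in the error and the budget. ExTRo can need exponentially fewer queries than ASAp and later trie-based bounds, and polynomially fewer than Monte Carlo estimation. It requires only that the model terminates almost surely. We show that ASAp needs a stronger hypothesis, and identify it.

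## 1 Introduction

Language models are often required to produce text in a formal language. Grammar-constrained decoding (GCD) enforces this by masking tokens that cannot lead to a sentence, but masking changes the relative probabilities of the sentences. Park et al. [1] formalized unbiased constrained sampling as *grammar-aligned decoding* and identified the EFG as the missing correction. Their algorithm ASAp stores past samples in a trie and subtracts the probability mass it has seen leave the grammar. Their main theorem [1, Theorem 2] states that the resulting estimates converge almost surely at every prefix.

Later work has used the same kind of bound in other ways. CARS [2] combines it with rejection to obtain exact samples, and BEAVER [3] grows the trie best-first to certify probabilities. These bounds learn nothing about a subtree until they enter it. Monte Carlo estimates [4] and hybrids of search and sampling [5] avoid this limitation, but to our knowledge none is known to be optimal.

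This paper shows that **one algorithm attains the optimal convergence rate for every profile of prefix probabilities**. The rate is simplest to state when nothing is assumed about the probability of grammaticality. For a trie $T$, let $\ell_T$ count the grammatical prefixes of a random model output that lie outside $T$. With $K$ queries, the worst-case error of the trie-based bounds is at least of order

$$\min_{|T|\le K}\Pr[\ell_T\ge1],\qquad\text{whereas the optimal error is}\qquad \min_{|T|\le K}\mathbb E\sqrt{\min\{1,\ell_T/K\}}.$$

Theorems 1 and 2 prove this up to constants in the error and the budget. They also give the optimal rate when grammatical outputs are rare. The algorithm takes only $K$ as input. With a few repetitions, it yields overapproximations of the EFG that hold with high probability and converge almost surely (Corollary 1).

We also revisit ASAp itself. We give a finite-time bound when GCD terminates almost surely, and show that otherwise ASAp almost surely gets stuck (Proposition 1).

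## 2 Estimating Expected Futures

This section defines the estimation problem and explains what limits existing trie-based estimates.

**Language Models and Grammars.** A model gives next-token probabilities $P(a\mid u)$ for $u\in\Sigma^*$ and $a\in\Sigma\cup\{\mathsf{eos}\}$, where $\Sigma$ is finite. We assume that it emits $\mathsf{eos}$ almost surely. We write $P(u)$ for the probability that the output starts with $u$, $u\preceq v$ for the prefix order, and $\varepsilon$ for the empty string.

A grammar has language $\mathcal L$ and prefix language $\mathcal L_{\rm prefix}$, and we can test membership in both. Define

$$V=\{u\in\mathcal L_{\rm prefix}:P(u)>0\},\qquad \mu(u)=P(u)P(\mathsf{eos}\mid u)\mathbb 1[u\in\mathcal L],\qquad Z=\sum_u\mu(u).$$

We assume $Z>0$. The target distribution is $Q=\mu/Z$. For a measure $\nu$ on strings, write $\nu[u]=\sum_{v\succeq u}\nu(v)$ and $\nu(\varphi)=\sum_v\nu(v)\varphi(v)$.

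**Expected Future Grammaticality.** The EFG of $u\in V$ is $c(u)=\mu[u]/P(u)$. In particular, $c(\varepsilon)=Z$. We measure the error of an estimate by

$$\|\hat c-c\|=\sup_{u\in V}P(u)\,|\hat c(u)-c(u)|.$$

Only finitely many prefixes have probability above any positive threshold. So for estimates in $[0,1]$, convergence in this norm is equivalent to convergence at every prefix, which is the notion used in [1].

**Queries.** A query at $u$ returns $P(\cdot\mid u)$. As in a causal transformer, it requires that all proper prefixes of $u$ have been queried. Answers are cached, so the cost is the number of distinct prefixes queried.

**Skeletons.** The *skeleton* of an instance is the set $V$ together with the numbers $P(u)$, $u\in V$. Let $Y$ be the longest prefix in $V$ of a random model output. Its law depends only on the skeleton:

$$\Pr[u\preceq Y]=P(u),\qquad \Pr[Y=u]=e(u):=P(u)-\sum_{a:\,ua\in V}P(ua).$$

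Of the mass $e(u)$ that exits at $u$, an amount $\mu(u)$ is grammatical. The skeleton does not determine this split.

A *trie* is a finite, possibly empty, prefix-closed subset $T$ of $V$. Its *frontier* is the set of minimal elements of $V\setminus T$. We write $\ell_T(u)$ for the number of prefixes of $u$, including $\varepsilon$ and $u$, that are not in $T$.

**Limitations of ASAp.** Let $S$ be the trie of prefixes of past samples. ASAp sets $\tilde c(u)=1$ for $u\in V\setminus S$, and

$$\tilde c(u)=\frac{\mu(u)}{P(u)}+\sum_{a:\,ua\in V}P(a\mid u)\,\tilde c(ua)\qquad(u\in S).$$

At any prefix $u$, its next sample stops or appends a token with probabilities proportional to the terms on the right. Outside $S$, this rule is GCD.

Induction from the frontier gives $P(u)\tilde c(u)=P(u)-\sum_{v\succeq u,\,v\in S}(e(v)-\mu(v))$. Since $P(u)=\sum_{v\succeq u}e(v)$, it follows that

$$\|\tilde c-c\|=\tilde c(\varepsilon)-Z=\sum_{v\in V\setminus S}\big(e(v)-\mu(v)\big).\tag{1}$$

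The upper bounds of CARS and BEAVER also subtract only mass observed to be invalid. Their error is therefore at least the sum in (1), with $S$ the set of queried prefixes.

**Proposition 1.** *Suppose all next-token probabilities are positive. If GCD terminates almost surely, then so does every iteration of ASAp, and after $m$ iterations*

$$\mathbb E\|\tilde c-c\|\le\sum_{v\in V}\big(e(v)-\mu(v)\big)(1-P(v))^m.$$

*Otherwise, with probability one some iteration of ASAp never terminates.*

*Proof.* The transition probabilities inside $S$ telescope, so an iteration reaches a frontier prefix $f$ with probability $P(f)/\tilde c(\varepsilon)\ge P(f)$. It then follows GCD, which gives each allowed token at least its model probability. Thus it reaches any $v\in V\setminus S$ with probability at least $P(v)$, and

$$\Pr[\text{the first $m$ iterations end without reaching }v]\le(1-P(v))^m.\tag{2}$$

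Let $q(v)$ be the probability that GCD started at $v$ runs forever. If $q(\varepsilon)=0$, then $q=0$ on $V$, because GCD reaches every $v\in V$ with positive probability. All iterations then terminate, and (1) and (2) give the bound.

If $q(\varepsilon)>0$, Lévy's zero–one law shows that $q$ tends to $1$ along almost every infinite GCD run. Hence $\sup_vq(v)=1$. Fix $v$. By (2), if all iterations terminate, then almost surely one of them reaches $v$. The first to do so continues by GCD. So all iterations terminate with probability at most $1-q(v)$, and this can be made arbitrarily small. ∎

**Example 1 (Nontermination).** Take the grammar of balanced parentheses. Let the model emit "(", ")" and $\mathsf{eos}$ independently with probabilities $1/2$, $1/4$ and $1/4$. The model terminates almost surely. Under GCD, a positive nesting depth increases with probability $2/3$, so GCD runs forever with positive probability. ASAp therefore almost surely completes only finitely many iterations. For unbounded lengths, the termination hypothesis of [1, Theorem 2] must be placed on GCD as well as on the model.

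## 3 Expansion with Thinned Rollouts (ExTRo)

We now give an algorithm that also estimates what lies outside its trie.

**Overview of the Algorithm.** A *pass* of ExTRo sums a set of heavy prefixes exactly and runs at most one rollout from each frontier prefix. Rollouts may be abandoned at random, and those that survive are reweighted. Two rules balance variance against cost:

- The threshold for being heavy rises along each path, in proportion to the queries already spent there per unit of probability.
- The survival probability of a long rollout decays like the inverse square root of its length.

Under these rules, the variance can be bounded in terms of the number of queries made. ExTRo runs passes of increasing accuracy until its budget is exhausted. To avoid selection bias, it uses independent copies to choose which pass to return.

**Algorithm Formalization.** Fix an integer $K\ge1$. A pass has parameters $z\ge\Delta>0$, where $\Delta$ is a target error and $z$ is a guess for $Z$. Set

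$$\tau=\frac{\Delta}{\sqrt K},\qquad r_0=\frac{\Delta^2}{z},\qquad r(u)=r_0+\tau^2\sum_{v\prec u}\frac1{P(v)},$$

$$H=\{u\in V:P(u)>\max(r(u),\tau)\}.$$

Along a path, $P$ is nonincreasing and $r$ is increasing, so $H$ is prefix-closed. It is finite because $r(u)\ge\tau^2|u|$. It can be built from the root using only queries in $H$. Define weights

$$W(u)=\begin{cases}P(u)&u\in H,\\ \max\big\{r(f),\ \tau\sqrt{\min(\ell_H(u),K)}\big\}&u\succeq f,\ f\text{ in the frontier of }H.\end{cases}$$

Below a frontier prefix $f$, the weights are nondecreasing and at least $P(f)$. Everywhere, $W(u)\ge\max(P(u),r_0)$.

> **Algorithm 1: Pass$(\Delta,z)$**
>
> 1. Query $H$. Set $\hat\mu=\mu$ on $H$ and $\hat\mu=0$ elsewhere.
> 2. For each frontier prefix $f$, draw an independent uniform $U\in(0,1)$ and set $u:=f$. While $U\le P(f)/W(u)$:
>    - Query $u$ and draw $a\sim P(\cdot\mid u)$.
>    - If $a=\mathsf{eos}$ and $u\in\mathcal L$, set $\hat\mu(u):=W(u)$.
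>    - If $a=\mathsf{eos}$ or $ua\notin V$, end this rollout. Otherwise set $u:=ua$.
> 3. Return $\hat\mu$ and $\hat Z=\hat\mu[\varepsilon]$.

A pass *visits* the prefixes it queries, whether or not they are cached. It visits $u\in V$ with probability $P(u)/W(u)$, so $\mathbb E\hat\mu(u)=\mu(u)$. It terminates almost surely, because the frontier is finite and rollouts follow $P$.

> **Algorithm 2: ExTRo$(K)$**
>
> 1. Run four independent workers, each with its own cache. A worker starts with $\hat\mu_0=0$ and $\hat Z_0=0$. At level $j=1,2,\dots$, it sets $z_j=\hat Z_{j-1}+2^{-j}$ and computes $(\hat\mu_j,\hat Z_j)=\mathrm{Pass}(2^{-j},z_j)$. It halts just before exceeding $2K$ distinct queries. Let $J_i\ge0$ be the last level completed by worker $i$.
> 2. Choose $i^*$ maximizing $J_i$, and set $j^*=\max_{i\ne i^*}J_i$.
> 3. Let $(\hat\mu,\hat Z)$ be the result of worker $i^*$ at level $j^*$. Return $\hat c(u)=\hat\mu[u]/P(u)$, the radius $R=2^{-j^*}$, and $\hat Q=\hat\mu/\hat Z$.

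If $\hat Z=0$, let $\hat Q$ be the point mass at a fixed sentence. If a worker ever caches all of $V$, the algorithm returns the exact answers and $R=0$.

Any fixed trie is contained in $H$ at all sufficiently high levels. So the algorithm is exact when $|V|\le2K$, and otherwise each $J_i$ is finite. We assume $|V|>2K$ in the analysis of the workers.

**The Rate.** For a trie $T$, let $\lambda_T=\min\{1,\ell_T(Y)/K\}$. For $z\in[0,1]$, define

$$F_T(\Delta,z)=\mathbb E\min\Big\{\frac{\sqrt{\lambda_T}}{\Delta},\ \frac{(z+\Delta)\lambda_T}{\Delta^2}\Big\},$$

$$\Delta_K(z)=\inf\{\Delta>0:F_T(\Delta,z)\le1\text{ for some trie with }|T|\le K\}.$$

The function $\Delta_K$ depends only on the skeleton and is nondecreasing in $z$. Also,

$$\Delta\cdot F_T(\Delta,z)\text{ is nonincreasing in }\Delta.\tag{3}$$

The next proposition gives simpler bounds. Put $A_K=\min_{|T|\le K}\mathbb E\sqrt{\lambda_T}$ and $M_K=\min_{|T|\le K}\Pr[Y\notin T]$.

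**Proposition 2.**

1. *$\Delta_K(z)\le A_K\le2\Delta_K(1)$, and $A_K\le M_K\to0$.*
2. *If all sentences have fewer than $n$ tokens, then $A_K\le M_K\sqrt{n/K}$.*
3. *If $\mathbb E\sqrt{|Y|}<\infty$, then $A_K=o(K^{-1/2})$.*
4. *$\Delta_K(z)\le\sqrt{zx}+x$, where $x=\min_{|T|\le K}\mathbb E\lambda_T$.*

*Proof.* The bound $F_T\le\mathbb E\sqrt{\lambda_T}/\Delta$ gives $\Delta_K(z)\le A_K$. When $z=1$ and $\sqrt{\lambda_T}>\Delta$, the minimum in $F_T$ is its first term. So $F_T(\Delta,1)\le1$ implies $\mathbb E\sqrt{\lambda_T}\le2\Delta$.

We always have $\lambda_T\le\mathbb 1[Y\notin T]$, and in part 2 we have $\lambda_T\le(n/K)\mathbb 1[Y\notin T]$. Let $T_K$ be the first $K$ elements of $V$ in breadth-first order. Then $\Pr[Y\notin T_K]\to0$. In part 3, dominated convergence gives $\sqrt K A_K\le\mathbb E[\sqrt{|Y|+1};\,Y\notin T_K]\to0$.

Finally, $(z+\Delta)x\le\Delta^2$ whenever $\Delta\ge\sqrt{zx}+x$, which proves part 4. ∎

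**Analysis of One Pass.** We first compare the cost of a pass with an arbitrary trie, which the algorithm need not know.

**Lemma 1.** *If $u_1\prec\dots\prec u_m$ lie in $V$ and $m\le K$, then*

$$\sum_i\frac1{W(u_i)}\le\min\Big\{\frac m{r_0},\ \frac{3\sqrt m}\tau\Big\}.$$

*Consequently, for every trie $T$, the number $N_T$ of visited prefixes with $1\le\ell_T(u)\le K$ satisfies*

$$\mathbb EN_T\le3K\,\mathbb E\min\{\sqrt{\lambda_T}/\Delta,\ z\lambda_T/\Delta^2\}.$$

*Proof.* The bound $m/r_0$ follows from $W\ge r_0$. For $u\in H$,

$$\tau^2\sum_{v\preceq u}\frac1{P(v)}\le r(u)+\frac{\tau^2}{P(u)}\le2P(u).\tag{4}$$

Suppose $m_1$ of the $u_i$ lie in $H$. If $m_1>0$, let $u$ be the last of these. Their contribution is at most $m_1/P(u)$, and by (4) it is at most $2P(u)/\tau^2$. Hence it is at most the geometric mean, $\sqrt{2m_1}/\tau$.

The other $m_2=m-m_1$ prefixes have distinct positive values of $\ell_H$. They contribute at most $\sum_{i\le m_2}1/(\tau\sqrt i)\le2\sqrt{m_2}/\tau$. Since $\sqrt{2m_1}+2\sqrt{m_2}\le\sqrt{6m}$, the first claim follows.

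For the second claim,

$$\mathbb EN_T=\sum_{1\le\ell_T(u)\le K}\frac{P(u)}{W(u)}=\mathbb E\sum_{u\preceq Y,\ 1\le\ell_T(u)\le K}\frac1{W(u)}.$$

The last sum has $K\lambda_T$ terms, so the first claim applies. ∎

Call a pass *short* if it visits at most $2K$ prefixes. The next lemma bounds the error on this event.

**Lemma 2.** *Let $\Gamma=\Delta^2(Z/z+5)$. For every $\varphi:\Sigma^*\to[0,1]$,*

$$\mathbb E\big[(\hat\mu(\varphi)-\mu(\varphi))^2;\text{short}\big]\le\Gamma,\qquad \mathbb E\big[\sup_u(\hat\mu[u]-\mu[u])^2;\text{short}\big]\le18\Gamma.$$

*Proof.* We may assume $|H|\le2K$. List the frontier lexicographically as $f_1,f_2,\dots$. Let $X_k$ be the weight recorded by rollout $k$, or zero if it records none. Let $N_k$ be the number of prefixes it visits, capped at $K$. The pairs $(X_k,N_k)$ are independent, and $\mathbb EX_k=\mu[f_k]$.

Fix $u\succeq f_k$ and put $m=\min(\ell_H(u),K)$. The definition and monotonicity of $W$ give

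$$W(u)\le r(f_k)+\frac{\tau^2m}{W(u)}\le r(f_k)+\tau^2\sum_{f_k\preceq v\preceq u,\ \ell_H(v)\le K}\frac1{W(v)}.$$

Multiply by $\mu(u)$, sum over $u$, and use $\mu[v]\le P(v)$:

$$\mathbb EX_k^2=\sum_{u\succeq f_k}\mu(u)W(u)\le r(f_k)\mu[f_k]+\tau^2\,\mathbb EN_k.$$

The definition of $r$ also gives

$$\sum_kr(f_k)\mu[f_k]\le r_0Z+\tau^2\sum_{v\in H}\frac{\mu[v]}{P(v)}\le r_0Z+2K\tau^2.$$

Let $\chi_k=\mathbb 1[N_1+\dots+N_{k-1}\le2K]$. This indicator is independent of rollout $k$, and $\sum_k\chi_kN_k\le3K$. Therefore

$$\sum_k\mathbb E[\chi_kX_k^2]\le r_0Z+5K\tau^2=\Gamma.\tag{5}$$

On a short pass, every $\chi_k$ equals $1$.

Let $X_k^\varphi\in[0,X_k]$ be the contribution of rollout $k$ to $\hat\mu(\varphi)$. On a short pass, the error is $\sum_k\chi_k(X_k^\varphi-\mathbb EX_k^\varphi)$. The summands are martingale differences, so (5) proves the first bound.

For the second bound, let $\zeta_k=\sum_{i\le k}\chi_i(X_i-\mathbb EX_i)$, with $\zeta_0=0$. Doob's inequality and (5) give $\mathbb E\max_k\zeta_k^2\le4\Gamma$. On a short pass there are two cases.

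- If $u\in H$, the frontier prefixes below $u$ are consecutive. The squared error at $u$ is then at most $4\max_k\zeta_k^2$.
- If $u\succeq f_k$, then $\hat\mu[u]\in[0,X_k]$ and $\mu[u]\in[0,\mathbb EX_k]$. The squared error is then at most $\sum_i\chi_i(X_i^2+(\mathbb EX_i)^2)$, whose expectation is at most $2\Gamma$.

Adding the two bounds gives $18\Gamma$. ∎

**Analysis of the Workers.** We next account for the guesses $z_j$ and for the budget shared across levels.

**Lemma 3.** *For one worker with last completed level $J$, every $j\ge0$, and every $\varphi:\Sigma^*\to[0,1]$,*

$$\mathbb E\big[(\hat\mu_j(\varphi)-\mu(\varphi))^2;J\ge j\big]\le21\cdot4^{-j},$$

$$\mathbb E\big[\sup_u(\hat\mu_j[u]-\mu[u])^2;J\ge j\big]\le378\cdot4^{-j},$$

$$\Pr[J<j]\le6\cdot2^j\Delta_K(Z).$$

*Proof.* For the analysis, let the worker run all its passes without a budget. Then $J\ge j$ means that the first $j$ passes together visit at most $2K$ distinct prefixes. We have $\mathbb E\hat Z_j\le Z$ for every $j$. The case $j=0$ is immediate, so let $j\ge1$.

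If $J\ge j$, then $J\ge j-1$ and pass $j$ is short. By Lemma 2, applied conditionally on the earlier passes, the first two bounds follow from

$$\mathbb E[Z/z_j;\,J\ge j-1]\le16.\tag{6}$$

Put $x=2^jZ$. Since $Z/z_j\le x$, we may assume $x>14$, which forces $j\ge2$. Apply Lemma 2 to pass $j-1$, with $\varphi=1$ and $z_{j-1}\ge2^{1-j}$. Markov's inequality gives

$$\Pr[\hat Z_{j-1}<Z/2,\ J\ge j-1]\le\frac{4(2^{1-j}Z+20\cdot4^{-j})}{Z^2}=\frac8x+\frac{80}{x^2}.$$

When $\hat Z_{j-1}\ge Z/2$, we have $Z/z_j\le2$. So the left side of (6) is at most $2+8+80/x\le16$.

For the last bound, take any $\Delta^*>\Delta_K(Z)$ and a trie $T$ with $|T|\le K$ and $F_T(\Delta^*,Z)\le1$. It suffices to show $\Pr[J<j]\le6\cdot2^j\Delta^*$, so we may assume $2^{-j}\ge\Delta^*$.

The bound on $\mathbb EN_T$ in Lemma 1 is concave and nondecreasing in $z$, and $\mathbb Ez_i\le Z+2^{-i}$. By Jensen's inequality and (3), the count for pass $i\le j$ satisfies

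$$\mathbb EN_T^{(i)}\le3K\,F_T(2^{-i},Z)\le3K\,2^i\Delta^*.$$

Thus $\sum_{i\le j}N_T^{(i)}<K$ except with probability at most $6\cdot2^j\Delta^*$. On that event, none of these passes visits a prefix with $\ell_T(u)>K$, since doing so would contribute $K$ to its count. The passes then visit fewer than $|T|+K\le2K$ distinct prefixes, so $J\ge j$. ∎

We can now prove the main theorem. Below, $C$ denotes an absolute constant, and $0/0=0$.

**Theorem 1.** *For every almost surely terminating model, every grammar with $Z>0$, and every $K\ge1$, ExTRo makes at most $8K$ queries and satisfies:*

1. *$\mathbb E\|\hat c-c\|^2\le C\Delta_K(Z)^2$ and $\mathbb E\|\hat c-c\|\le5Z$.*
2. *$\mathbb E\big[\|\hat c-c\|^2/R^2\big]\le C$ and $\mathbb ER^2\le C\Delta_K(Z)^2$.*
3. *$\mathbb E|\hat Q(\varphi)-Q(\varphi)|\le C\Delta_K(Z)/Z$ for every $\varphi:\Sigma^*\to[0,1]$. In particular, a string drawn from $\hat Q$ is grammatical, and its marginal law is within $C\Delta_K(Z)/Z$ of $Q$ in total variation.*

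*Proof.* Write $\Delta=\Delta_K(Z)$. For each worker $i$, let $j_i=\max_{k\ne i}J_k$ and $R_i=2^{-j_i}$. These are independent of worker $i$.

Given $0<t<1$, choose $j$ with $2^{-j}\le t<2^{1-j}$. If $R_i>t$, then three independent workers all fail to complete level $j$. By Lemma 3, $\Pr[R_i>t]\le(12\Delta/t)^3$. Hence

$$\mathbb ER_i^2\le\int_0^\infty2t\min\{1,(12\Delta/t)^3\}\,dt=432\Delta^2.$$

Let $\mathcal E_i$ be the error $\sup_u|\hat\mu_{j_i}[u]-\mu[u]|$ of worker $i$ if $J_i\ge j_i$, and zero otherwise. Independence and Lemma 3 give $\mathbb E[\mathcal E_i^2\mid j_i]\le378R_i^2$. The returned error and radius are $\mathcal E_{i^*}$ and $R_{i^*}$. Bounding each selected quantity by the sum over the four workers proves part 2 and the first bound of part 1.

The same conditioning gives $\mathbb E\hat Z\le4Z$. Since $\|\hat c-c\|\le\hat Z+Z$, this completes part 1.

Using the first bound of Lemma 3 in the same way gives $\mathbb E(\hat\mu(\varphi)-\mu(\varphi))^2\le C\Delta^2$. Part 3 now follows from the identity

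$$Z\big(\hat Q(\varphi)-Q(\varphi)\big)=\hat\mu(\varphi)-\mu(\varphi)+\hat Q(\varphi)(Z-\hat Z),$$

which also holds when $\hat Z=0$. For the total variation bound, take $\varphi$ to be an indicator. ∎

The estimates of ASAp are overapproximations that converge almost surely [1, Theorems 1 and 2]. The following corollary gives the corresponding guarantees at the new rate.

**Corollary 1.** *For $0<\delta\le1/2$, one can compute $\bar c$ with $O(K\log(1/\delta))$ queries such that, with probability at least $1-\delta$,*

$$c(u)\le\bar c(u)\le c(u)+\frac{C\Delta_K(Z)}{P(u)}\qquad\text{for all }u\in V.\tag{7}$$

*Run this for $k=1,2,\dots$ with $K=2^k$ and failure probability $\delta/(k+1)^2$. Then (7) holds for all $k$ with probability at least $1-\delta$, and almost surely it holds for all large $k$. In particular, $\bar c(u)\to c(u)$ almost surely for every $u\in V$.*

*Proof.* By Theorem 1 and Markov's inequality, there is an absolute constant $C_1$ such that a run satisfies $\|\hat c-c\|\le C_1R$ and $R\le C_1\Delta_K(Z)$ with probability at least $3/4$. On such a run, $\hat c(u)+C_1R/P(u)$ satisfies (7).

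Take the pointwise median of these functions over an odd number $O(\log(1/\delta))$ of independent runs. By Hoeffding's inequality, a majority satisfy (7) with probability at least $1-\delta$, and then so does the median. The remaining claims follow from a union bound, the Borel–Cantelli lemma, and $\Delta_K(Z)\to0$. ∎

Replacing $\bar c$ by $\min(\bar c,\tilde c)$ preserves (7). Running ASAp alongside therefore gives an estimate that is never looser than ASAp's.

## 4 Optimality

We now show that the rate of Theorem 1 cannot be improved for any skeleton. The hard instances use a grammar for $\mathcal L_{\rm prefix}$, which is context-free whenever $\mathcal L$ is, and one additional token $\bot$ that is never grammatical.

**Theorem 2.** *Fix a skeleton, $z\in(0,1]$, and $K\ge1$ with $\Delta_K(z)>0$. Consider any randomized algorithm that makes at most $K/128$ queries. It may know the skeleton and $z$. There is an instance with this skeleton and $0<Z\le z$ on which, with probability at least $2/3$,*

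$$|\hat c(\varepsilon)-c(\varepsilon)|>2^{-17}\min\{z,\Delta_K(z)\}.$$

*Proof.* We divide the exiting mass into cells and make each cell grammatical at random. The cells are sized so that a small trie reveals only a small part of the variance of $Z$.

Set $D=\frac12\min\{z,\Delta_K(z)\}$ and $\eta=2^{-16}$. Take $\tau,r_0,r,H,W$ from $\mathrm{Pass}(D,z)$. They depend only on the skeleton, $K$ and $z$, and $r_0\le D$. Define

$$s(u)=\tau^2\sum_{v\preceq u}\frac1{W(v)}.$$

*Step 1: $\mathbb E\min\{s(Y),D\}\ge D^2/4$.*

Suppose first that $|H|>K$. Choose a trie $T\subset H$ of size $K$, and put $s'=\tau^2\sum_{v\preceq Y,\,v\in T}1/P(v)$. Then $s'\le s(Y)$ and $\mathbb Es'=\tau^2K=D^2$. Lemma 1 gives $s'\le3D$. Hence $\min\{s(Y),D\}\ge s'/3$, which proves the claim.

Now suppose $|H|\le K$. Since $D<\Delta_K(z)$, we have $F_H(D,z)>1$. Using $z+D\le2z$, we obtain

$$\mathbb E\min\{D\sqrt{\lambda_H},\ z\lambda_H\}>D^2/2.\tag{8}$$

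If $Y\notin H$, let $f$ be its frontier prefix, and put $h=r(f)-r_0$ and $g=D\sqrt{\lambda_H}$. The first $K\lambda_H$ prefixes of $Y$ outside $H$ have weight at most $\max(r_0+h,g)$. Thus

$$s(Y)\ge h+\frac{g^2}{\max(r_0+h,g)}.$$

There are three cases.

- If $g\ge r_0+h$, then $s(Y)\ge g$.
- If $g<r_0+h$ and $h>r_0$, then $s(Y)\ge h+g^2/(2h)\ge g$.
- If $g<r_0+h$ and $h\le r_0$, then $s(Y)\ge g^2/(2r_0)=z\lambda_H/2$.

Since $g\le D$, each case gives $\min\{s(Y),D\}\ge\frac12\min\{D\sqrt{\lambda_H},z\lambda_H\}$. This also holds when $Y\in H$, where $\lambda_H=0$. The claim follows from (8).

*Step 2: The cells.*

Represent prefixes by intervals, as in arithmetic coding. Let $I_\varepsilon=[0,1)$. Split each $I_u$ into an exit interval $I_u^\circ$ of length $e(u)$ and intervals $I_{ua}$ of length $P(ua)$, for $ua\in V$. The exit intervals partition $[0,1)$ up to a null set.

For $y\in I_u^\circ$, let its *scale* $\sigma(y)$ be the largest element of $\{D,D/2,D/4,\dots\}$ that is at most $s(u)$. Step 1 gives $\int\sigma(y)\,dy\ge D^2/8$.

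For each scale $\sigma$, cut the set of points of that scale from left to right into *cells* of measure

$$m_\sigma=\eta(r_0+\sigma)\le2\eta D,$$

discarding a remainder of smaller measure. There are finitely many cells, since each has measure at least $\eta r_0$. The *value* of a cell of scale $\sigma$ is $b=\sigma m_\sigma$.

The remainders contribute at most $\sum_\sigma2\eta D\sigma=4\eta D^2$ to the integral. So the cells have total value at least $D^2/16$. Each has value at most $2\eta D^2$, so we can keep a subfamily whose total value lies in $[D^2/16,D^2/8]$. We discard the other cells.

*Step 3: A small trie opens little value.*

Say that a trie $S$ *opens* a cell if the cell meets $I_u^\circ$ for some $u\in S$. We claim that

$$\sum_{\text{cells opened by }S}b\le4\tau^2|S|.\tag{9}$$

Let $x(u,\sigma)$ be the length of

$$\big(s(u)-\tau^2/W(u),\ s(u)\big]\cap(\sigma/2,\sigma].$$

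The intervals $(\sigma/2,\sigma]$ are disjoint, so $\sum_\sigma x(u,\sigma)\le\tau^2/W(u)$.

Suppose a cell of scale $\sigma$ meets $I_v^\circ$ with $v\in S$. Then $s(v)\ge\sigma$, so $\sum_{u\preceq v}x(u,\sigma)=\sigma/2$. Every $u$ in this sum belongs to $S$, and the cell meets $I_u$.

Among the cells of scale $\sigma$ that meet $I_u$, all but at most two are contained in it. Their total measure is therefore at most $P(u)+2m_\sigma$. Summing over the opened cells gives

$$\sum_{\text{opened}}b\le2\sum_{u\in S}\sum_\sigma x(u,\sigma)\big(P(u)+2m_\sigma\big).\tag{10}$$

If $x(u,\sigma)>0$, then $\sigma<2s(u)$. We check that this implies $\sigma\le6W(u)$.

- If $u\in H$, then $s(u)\le2W(u)$ by (4).
- If $1\le\ell_H(u)\le K$ and $f$ is the frontier prefix of $u$, then $s(u)\le r(f)+2\tau\sqrt{\ell_H(u)}\le3W(u)$.
- If $\ell_H(u)>K$, then $W(u)\ge D\ge\sigma$.

Since $W(u)\ge\max(P(u),r_0)$, we get $P(u)+2m_\sigma\le(1+14\eta)W(u)\le2W(u)$. Substituting in (10) proves (9).

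*Step 4: A random instance.*

Mark the cells independently, a cell of scale $\sigma$ with probability $\alpha=\sigma/(2(r_0+\sigma))\le1/2$. Let $B$ be the union of the marked cells, and write $|\cdot|$ for Lebesgue measure. For $u\in V$, set

$$P'(a\mid u)=P(a\mid u)\quad(ua\in V),\qquad P'(\mathsf{eos}\mid u)=\frac{|I_u^\circ\cap B|}{P(u)},\qquad P'(\bot\mid u)=\frac{|I_u^\circ\setminus B|}{P(u)}.$$

All other tokens have probability zero. Outside $V$, the model emits $\mathsf{eos}$ immediately. This model terminates almost surely. With the language $\mathcal L_{\rm prefix}$, it has the prescribed skeleton and grammatical mass $Z'=|B|$.

The contribution of one cell to $Z'$ has mean $\alpha m_\sigma\le b/(2r_0)$ and variance $\alpha(1-\alpha)m_\sigma^2\ge\eta b/4$. Thus $\mathbb EZ'\le z/16$, and $\Pr[Z'>z]\le1/16$. The variance bound also gives $\alpha\ge(\eta b/4)/(2\eta D)^2$. Summing over cells yields $\sum\alpha\ge256$, so $\Pr[Z'=0]\le e^{-256}$.

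Fix the algorithm's random choices. Whenever it queries $u\in V$, reveal the marks of all cells meeting $I_u^\circ$. These marks determine the answer, and answers outside $V$ are constant. Conditional on everything revealed, the unopened marks remain independent with their original laws.

The queried prefixes in $V$ form a trie of size at most $K/128$. By (9), the opened value is at most $D^2/32$, so the unopened value is at least $D^2/32$. The conditional variance $\beta^2$ of $Z'$ is therefore at least $\eta D^2/128$.

We use the Berry–Esseen inequality with constant at most $1$ [17]: if independent centered variables $\xi_i$ have total variance $\beta^2$, then the distribution function of $\sum_i\xi_i/\beta$ is uniformly within $\sum_i\mathbb E|\xi_i|^3/\beta^3$ of the standard normal one. Here $|\xi_i|\le2\eta D$, so this distance is at most $2\eta D/\beta$. Conditionally, the output $\hat c(\varepsilon)$ is fixed, and

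$$\Pr\big[|\hat c(\varepsilon)-Z'|\le\eta D\big]\le\frac{2\eta D}{\sqrt{2\pi}\,\beta}+\frac{4\eta D}{\beta}\le5\sqrt{128\eta}<\frac14.$$

So with probability at least $3/4-1/16-e^{-256}>2/3$, we have $0<Z'\le z$ and error greater than $\eta D$. Averaging over the marks gives one instance as claimed. ∎

Theorems 1 and 2 identify the minimax expected error over all instances with a given skeleton and $Z\le z$. It is $O(\min\{z,\Delta_K(z)\})$ with $8K$ queries and $\Omega(\min\{z,\Delta_K(z)\})$ with $K/128$ queries. ExTRo attains the upper bound without knowing the skeleton or $z$. Taking $z=1$ and applying Proposition 2 gives the formula in the introduction.

**Example 2 (Separations).** Let $\mathcal L=\{0,1\}^*$. The model draws a length $N$, emits $N$ fair bits, and then ends with $\mathsf{eos}$ or $\bot\,\mathsf{eos}$, each with probability $1/2$. Thus $\mu=e/2$.

A trie of size $K$ contains at most half the strings of each length $d\ge\log_2(2K)$. By (1), the upper bounds of ASAp, CARS and BEAVER have error at least $\frac14\Pr[N\ge\log_2(2K)]$.

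Plain Monte Carlo reports the grammatical fraction of $k$ rollouts, optionally capped at $t$ bits. Its bias has magnitude $\frac12\Pr[N>t]$, and its variance is $\Theta(1/k)$ once that bias is small. With caching, its expected cost is $\Theta\big(\sum_{d\le t}\min\{2^d,k\Pr[N\ge d]\}\big)$. Optimizing $k$ and $t$ gives its root-mean-square error below.

| Law of $N$ | ASAp, CARS, BEAVER bounds | Monte Carlo | ExTRo |
|---|---|---|---|
| $N=n$, with $n<K\le2^{n/2}$ | $\Omega(1)$ | $\Theta(\sqrt{n/K})$ | $O(\sqrt{n/K})$ |
| $\Pr[N\ge d]=2^{-d/2}$ | $\Omega(K^{-1/2})$ | $\Theta(K^{-3/4})$ | $O(K^{-1})$ |
| $\Pr[N\ge d]=(d+1)^{-2/3}$ | $\Omega((\log K)^{-2/3})$ | $\Theta(K^{-2/5})$ | $o(K^{-1/2})$ |

The last column follows from $\Delta_K(Z)\le A_K$. In the first row, take $T$ empty. In the second, take all strings shorter than $\lfloor\log_2K\rfloor$. In the third, use part 3 of Proposition 2.

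**Discussion and Limitations.** The results count model queries only, and the constants have not been optimized. We have not evaluated ExTRo experimentally.

Optimality holds in the worst case over instances sharing a skeleton and a bound on $Z$. An estimator that exploits further structure can do better on a particular instance. The lower bound also replaces the language by its prefix closure, so it leaves room for methods that exploit where a specific grammar allows sentences to end.

The improvement concerns EFG estimates and expectations under $Q$. We do not claim to draw a single exact sample faster than CARS.

## 5 Related Work

**Constraint-Aligned Decoding.** The problem, the EFG, and ASAp are due to Park et al. [1]. Parys et al. [2] prove that CARS is exact and that its acceptance rate increases monotonically. They also observe that GCD can fail to terminate; Proposition 1 derives the consequence for ASAp. Susini and Cazenave [6] accelerate ASAp with best-first search. BEAVER [3] is optimal for resolving all prefixes above a probability threshold, a different objective from estimation error. Other approaches use Markov chains [7], sequential Monte Carlo [8], or learned corrections [9]. Nie et al. [4] give Hoeffding bounds for estimating each EFG by separate rollouts.

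**Estimating Probabilities under Sequence Models.** The closest algorithmic precedent is the hybrid of Boyd et al. [5], which sums a beam exactly and samples the remainder. Keeping heavy items and reweighting a random subset of light ones also underlies the resampling of Fearnhead and Clifford [10], priority sampling [11], and stochastic beam search [12]. Recent variance-reduction methods for language models include [13, 14]. We are not aware of a matching query lower bound for these methods on general prefix trees.

**Monte Carlo Methods.** Random termination with reweighting is classical Russian roulette. Choosing survival probabilities by a square-root balance of variance and cost appears in Rhee and Glynn [15]. The gain of $K^{-1/2}$ from sampling the residual of a deterministic approximation, and lower bounds from independent random perturbations, go back to Bakhvalov [16]. Our contributions are the path-dependent threshold, the rate $\Delta_K$ with its guarantee over all prefixes, and the cell construction that matches this rate on every skeleton.

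## 6 Conclusion

We have strengthened the asymptotic convergence guarantee for expected futures to a finite-budget bound that is optimal, up to absolute constants, for every skeleton. ExTRo attains it for all prefixes simultaneously, reports an error radius, and assumes only that the model terminates. It remains open how much faster estimation can be when a specific grammar or the internal structure of the model is exploited.
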